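# Capacity of the Symmetric Gaussian Multiple Access Channel with Feedback in the Limit of Many Weak Overhearing Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K$ full-duplex sensors that send data to one destination over a Gaussian channel with equal gains and total power $P$. Every sensor overhears the others, through its own independent noise, with power gain $G/K$. For each fixed $P$ and $G$, we find the limit of the sum capacity as $K\to\infty$. It is given by a single-letter formula, and it is achieved by a linear closed-loop strategy in which no sensor decodes anything. The converse covers all codes and all block lengths. The same formula governs correlated sources that are independent given a hidden variable of relatively negligible entropy. In this limit, overhearing is useless at every power if $G\le1$, and strictly useful if $G>1+P$. The cut-set bound can be too large by an unbounded factor.

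## 1 Introduction

Sensors that share a wireless medium hear one another while they report to a sink. Ong and Motani [1] modeled this by the multiple access channel with feedback and correlated sources (MACFCS). They proposed decode-forward and compress-forward strategies for it. The questions behind that work are how much overhearing is worth, and what a sensor should do with what it hears.

With independent sources, the model is the generalized feedback channel of Carleial [2]. Its Gaussian form is the user cooperation channel [3]. When all nodes see the same output, the capacity is known for two users [4], and the symmetric sum capacity is known for any number of users [5]. When each node has its own noise, dependence balance gives outer bounds [6], [7], which in general do not meet the known achievable rates.

For networks with many relays, two-hop amplify-forward was analyzed in [8]–[11]. In particular, Niesen and Diggavi [10] showed that its bursty version is within a constant gap and a constant factor of the cut-set bound in the symmetric diamond network. The relays there do not hear one another. In the MACFCS they do, and this changes both the best strategy and the converse.

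Our channel has $K$ sensors. Its outputs over a block of length $n$ are

$$T=\frac1{\sqrt K}\sum_{k=1}^K X_k,\qquad Y=T+Z,\qquad Y_k=\sqrt{G/K}\;T+Z_k. \tag{1}$$

The noises are independent standard Gaussian vectors in $\mathbb R^n$. The destination receives $Y$ and sensor $k$ receives $Y_k$, from which it may subtract its own signal. The power constraint is $\frac1K\sum_k E|X_k|^2\le nP$. Thus $G$ compares the combined hearing of all sensors with that of the destination.

The source $(S_1,\dots,S_K)$ is memoryless and has finite alphabets. Sensor $k$ observes a block $M_k$ of $\ell$ symbols of $S_k$, and $X_{k,t}$ is a function of $(M_k,Y_k^{t-1})$. We say that the sources can be *reliably transmitted at rate $r$* if the destination can recover $M=(M_1,\dots,M_K)$ with vanishing error probability as $n\to\infty$ and $\ell/n\to r$. Logarithms are natural.

The limiting capacity is

$$C^*(P,G)=\sup\ \frac12\,E\log\Big(1+\frac{(1+G)\,p}{1+Gh}\Big), \tag{2}$$

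where the supremum is over finitely supported random pairs $p\ge0$, $h>0$ such that

$$E\log h=0,\qquad E\Big[p+\frac{G\,(h-1)}{(1+G)^2}\Big]\le P. \tag{3}$$

All our results concern the limit $K\to\infty$ with $P$ and $G$ fixed. We now describe the two halves of the proof.

### 1.1 No Decoding at Sources

Every sensor passes its received signal through the same strictly causal filter and retransmits the result. The loop so formed reshapes the noise at the destination. Causality fixes a determinant, which gives the first constraint in (3): lowering the noise in some directions raises it in others. The data is then sent in the quiet directions (see Section 2). Linear relaying was studied in [12], and the connection between such determinant constraints and feedback communication in [13].

### 1.2 Optimality Among All Codes

The converse shows that many sensors running an arbitrary code act together like a linear filter plus an input (see Section 3). The filter may depend on the past and the loop may be unstable. Each sensor also hears the echo of its own noise. Since $n\to\infty$ before $K\to\infty$, all estimates must be uniform in $n$.

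We borrow two ideas. Weak noisy observations are used to remove dependence, as in [14], [15]. Reverse hypercontractivity is used as a converse tool, as in [16], [17].

## 2 No Decoding at Sources

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a strictly lower triangular $d\times d$ matrix $F$, put

$$\Phi=I-\sqrt G\,F,\qquad \Psi(F)=FF^T+\Phi\Phi^T,\qquad H=I-\frac{1+G}{\sqrt G}\,F.$$

Both $\Phi$ and $H$ have determinant 1. Expanding the products gives

$$\Psi(F)=\frac{I+G\,HH^T}{1+G},\qquad \|F\|_2^2=\frac{G}{(1+G)^2}\big(\|H\|_2^2-d\big). \tag{4}$$

Mixing two laws in (3) shows that $C^*$ is concave and nondecreasing in $P$. It is finite, and hence continuous for $P>0$.

### 2.1 An Achievable Rate Region

**Theorem 1** *For all $P,G,\epsilon>0$ there is a $K_0$ such that, for $K\ge K_0$, arbitrarily correlated sources can be reliably transmitted over (1) at rate $r$ if*

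$$r\,H(S_1,\dots,S_K)<C^*(P,G)-\epsilon.$$

### 2.2 Encoding and Decoding

The code is built as follows.

1. Take a nearly optimal law in (2) that meets the power constraint strictly. By rational approximation and a slight rescaling of $h$, assume it is uniform on a list $(p_i,h_i)$, $1\le i\le d$, with $\prod_i h_i=1$.

2. Choose a real lower triangular $H$ with unit diagonal and singular values $\sqrt{h_i}$. Such a matrix exists whenever the singular values have product 1, by the geometric mean decomposition [19]. This determines $F$.

3. Let $\Sigma$ have eigenvalue $p_i$ on the eigenvector of $HH^T$ that has eigenvalue $h_i$. Take a code with input covariance $\Sigma$ for the $d$-dimensional Gaussian channel with noise covariance $\Psi(F)$.

Encoding and decoding use frames of $d$ channel uses.

1. The sensors apply Slepian–Wolf coding [18] at a sum rate just above the joint entropy. They share the frames in proportion to their rates.

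2. In each frame, every sensor sends $FY_k$. The owner of the frame adds $\sqrt K\,x$, where $x\in\mathbb R^d$ is its current code symbol.

3. Let $\bar Z=K^{-1/2}\sum_kZ_k$. Then $T=x+F(\sqrt G\,T+\bar Z)$. The destination forms
$$\Phi Y=x+F\bar Z+\Phi Z,$$
whose noise has covariance $\Psi(F)$. It decodes the channel code and then the source code.

The second moment of $T=\Phi^{-1}(x+F\bar Z)$ does not depend on $K$. The average energy per sensor in a frame is therefore $\operatorname{tr}\Sigma+\|F\|_2^2+O(K^{-1/2})$. By (3) and (4), this is below $dP$ for large $K$. The rate $\frac1{2d}\log\det(I+\Psi(F)^{-1}\Sigma)$ equals the objective in (2). This proves Theorem 1. ∎

## 3 Optimality Among All Codes

### 3.1 A Matching Outer Bound

**Theorem 2** *For all $P,G,\epsilon>0$ there is a $K_0$ with the following property. Let $K\ge K_0$, and let $S_1,\dots,S_K$ be conditionally independent given a finite-valued variable $\Theta$. If the sources can be reliably transmitted over (1) at rate $r$, then*

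$$r\,H(S_1,\dots,S_K\mid\Theta)\le C^*(P,G)+\epsilon.$$

Since $H(S_1,\dots,S_K|\Theta)\ge H(S_1,\dots,S_K)-H(\Theta)$, the two theorems give the following.

**Corollary 1** *Fix $P,G>0$ and let $K\to\infty$. Suppose that the sources are independent given $\Theta$ and that $H(\Theta)/H(S_1,\dots,S_K)\to0$. Then the supremum $r_K$ of reliable rates satisfies*

$$r_K\,H(S_1,\dots,S_K)\to C^*(P,G).$$

*In particular, the sum capacity for independent messages tends to $C^*(P,G)$.*

This covers sensors that take independent noisy readings of one finite-valued phenomenon. It also covers the $K$-sensor form of the common-part model in [1], when the common part is a vanishing fraction of the entropy. For these sources, separate source and channel coding is asymptotically optimal.

The rest of this section proves Theorem 2.

### 3.2 Tools and Notation

The letter $N$, with any decoration, denotes a standard Gaussian vector. It is independent of everything introduced earlier unless we say otherwise. Let $\gamma$ be the standard Gaussian law, and write $D(W|\Omega)=E\,D(P_{W|\Omega}\|\gamma)$.

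**(T1) Transport** [20]. There is a standard Gaussian $W^\circ$, independent of $\Omega$, with $E|W-W^\circ|^2\le2D(W|\Omega)$. In particular, $E|E[W|\Omega]|^2\le 2D(W|\Omega)$.

**(T2) I-MMSE** [21]. For $\Pi_\beta=\beta\xi+N$,
$$I(\xi;\Pi_\beta|\mathcal C)=\tfrac12\int_0^{\beta^2}E\big|\xi-E[\xi|\Pi_{\sqrt y},\mathcal C]\big|^2dy\le\tfrac12\beta^2E|\xi|^2.$$
Subtracting the same identity conditioned on $(\mathcal C,\Omega)$ gives
$$\int_0^{\beta^2}E\big|E[\xi|\Pi_{\sqrt y},\mathcal C,\Omega]-E[\xi|\Pi_{\sqrt y},\mathcal C]\big|^2dy\le2I(\xi;\Omega|\mathcal C). \tag{5}$$

**(T3) Sampling.** Let weights $c_k$ with sum zero be assigned to vectors $v_1,\dots,v_K$ by a uniform random permutation. Expanding the square gives
$$E\Big|\sum_k c_kv_k\Big|^2\le\frac{1}{K-1}\Big(\sum_k c_k^2\Big)\Big(\sum_k|v_k|^2\Big).$$

**(T4) Brascamp–Lieb** [22]. If orthogonal projections $P_g$ and weights $c_g\ge0$ satisfy $\sum c_gP_g=I$, then $\sum c_gD(P_g\nu\|P_g\gamma)\le D(\nu\|\gamma)$ for every law $\nu$.

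**(T5) Reverse hypercontractivity** [23]. For $f\ge0$, $0<\rho<1$ and every law $\nu$,
$$E_N\log E_{N'}f\big(\rho N+\sqrt{1-\rho^2}N'\big)\ \ge\ \log\|f\|_{L^{1-\rho^2}(\gamma)}\ \ge\ E_\nu\log f-\frac{D(\nu\|\gamma)}{1-\rho^2}.$$
The second step is the Gibbs variational inequality.

Fix a code, and let $\Theta$ now denote the whole hidden block. The proof has the following parameters, to be chosen in this order: an integer $m$; reals $\sigma\ge3$, $\delta\le\frac12$, $L\ge1/\delta$ and $\beta_0\le1$; and an integer $j$. Put $b=\delta/L$ and $a=\sqrt{1-b^2}$.

We use three conventions, each uniform in $n$, the sources and the code.

- $c$ denotes a constant depending only on $P$ and $G$.
- $o(n)$ is $n$ times a quantity that vanishes as $K\to\infty$ with all parameters fixed.
- $o^*(n)$ is $n$ times a quantity that vanishes when $K\to\infty$, then $j\to\infty$, then $\beta_0\to0$.

Add silent sensors with constant sources so that $K=jR$, where $2m+1$ divides $R-1$. After the inputs are rescaled, $P$ is unchanged and $G$ changes by a factor tending to 1. We account for this at the end.

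Let $\pi$ be an independent uniform partition of the sensors into groups $0,\dots,R-1$ of size $j$. Write $\bar X_g=j^{-1/2}\sum_{k\in g}X_k$, and similarly for other variables. A bar without a subscript denotes $K^{-1/2}\sum_k$.

Split each noise as $Z_k=aA_k+bA'_k$, with $A_k,A'_k$ independent standard Gaussians. Then $A_k=aZ_k+bZ'_k$, where $Z'_k=bA_k-aA'_k$ is independent of $Z_k$. Define

$$U=\sqrt G\,T+a\bar A,\qquad V=U+\sigma N_V,\qquad W_k=Y_k-V/\sqrt K.$$

Here $U$ is nearly the pooled observation of the sensors, and $V$ is a coarse copy of it. The data outside sensor $k$, and the data outside group $g$, are

$$\Omega_k=(\Theta,M,\pi,U,V,Y,(Y_l)_{l\ne k}),\qquad \Omega^g=(\Theta,M,\pi,U,V,Y,(Y_l)_{l\notin g}).$$

Group 0 serves as a sample of the network. Let $\omega=(\Theta,\pi,V,(M_k,Y_k)_{k\in0})$. For $k$ outside group 0, $\omega$ is a function of $\Omega_k$.

### 3.3 The Linear Part of a Code

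**Lemma 1** *$\sum_kD(W_k|\Omega_k)\le c'n$, where $c'$ depends only on $P,G,b,\sigma$.*

*Proof.* Consider the law under which $W_k$ is an independent standard Gaussian and $\Omega_k$ evolves with $X_k$ replaced by 0. The divergence of the true law of $(W_k,\Omega_k)$ from this law is at least $D(W_k|\Omega_k)$. We apply the chain rule in time.

The past determines $T_t$. The new symbols of $\Omega_k$ are produced by a fixed kernel from $Y_t$ and $(\sqrt{G/K}\,T_t+aA_{l,t})_{l\le K}$. They contribute at most $(1+G/a^2)EX_{k,t}^2/(2K)$.

Next, $W_{k,t}=Z_{k,t}-(a\bar A_t+\sigma N_{V,t})/\sqrt K$. The new symbols determine the second term. They reveal $Z_{k,t}$ only through $aZ_{k,t}/\sqrt K+b\bar Z'_t$. So $W_{k,t}$ is conditionally Gaussian, with variance $1-O(1/K)$ and a mean whose second moment is $O(1/K)$. It contributes $O(1/K)$. Summing over $t$ and $k$ completes the proof. ∎

**Lemma 2** *There are strictly lower triangular random matrices $F_k$ with $E\|F_k\|_2^2\le4E|X_k|^2$, whose row $t$ is a function of $(\Theta,M_k,V^{t-1},Y_k^{t-1})$, such that*

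$$\big|E\langle X_k,BW_k\rangle-E\operatorname{tr}B^TF_k\big|\le\epsilon_k$$

*for every $\Omega_k$-measurable matrix $B$ with $\|B\|\le1$. The average of $\epsilon_k$ over $k$ is $o(n)$.*

*Proof.* Let $\lambda=K^{-1/4}$, and let $X'$ be $X_k$ with its entries clipped to $[-1/\lambda,1/\lambda]$. Put

$$\Lambda=W_k+N,\qquad \Pi=\lambda X'+N',\qquad \hat x_t=E[X'_t|\mathcal P_t],$$

where $\mathcal P_t=(\Theta,M_k,V^{t-1},\Lambda^{t-1},\Pi^{t-1})$. Define $F_k=2E_{N,N'}[\hat xN^T]$, where only $N$ and $N'$ are averaged. Triangularity and measurability follow from causality. The norm bound is Bessel's inequality.

We have $E\langle X_k,BW_k\rangle=E\langle X_k,B\Lambda\rangle$ and $E\operatorname{tr}B^TF_k=E\langle\hat x,2BN\rangle$. We pass from the first expression to the second by three replacements. Write $D_k=D(W_k|\Omega_k)$.

1. *Replace $X_k$ by $X'$.* The difference is supported on a set of expected size at most $\lambda^2E|X_k|^2$. With $W^\circ$ from (T1), the entries of $B(W^\circ+N)$ have fourth moments at most 12. The error is therefore at most
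$$(E|X_k|^2)^{1/2}\big[(12n\lambda^2E|X_k|^2)^{1/4}+(2D_k)^{1/2}\big].$$

2. *Replace $X'$ by $\hat x$.* The error is $E\langle\tilde x-\hat x,B\Lambda\rangle$, where $\tilde x_t=E[X'_t|\Omega_k,\Lambda,\Pi^{t-1}]$. If $W_k$ were standard Gaussian and independent of $\Omega_k$, the law of $\Pi_t$ given $(\Omega_k,\Lambda,\Pi^{t-1})$ would depend only on $\mathcal P_t$. Comparing with that law, the chain rule and data processing give
$$\sum_tI(\Pi_t;\Omega_k,\Lambda|\mathcal P_t)\le D_k.$$
Given $\mathcal P_t$, the variable $\Pi_t$ is sub-Gaussian with variance proxy 2. Hence $\lambda^2E|\tilde x-\hat x|^2\le4D_k$.

3. *Replace $\Lambda$ by $2N$.* The error is $E\langle\hat x,B(W_k-N)\rangle$. By rotation invariance and (T2),
$$D\big((W_k-N)/\sqrt2\,\big|\,\Omega_k,\Lambda,\Pi\big)\le D_k+\tfrac12\lambda^2E|X_k|^2.$$
Both $\hat x$ and $B$ are functions of the conditioning, so (T1) bounds the error.

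By Lemma 1 and Hölder's inequality, each error has average $o(n)$. ∎

Let $F^0$ be the average of $F_k$ over group 0, so that $E\|F^0\|_2^2\le4nP$. Lemma 2 and (T3) show that, for $\omega$-measurable $B$ with $\|B\|\le1$,

$$E\operatorname*{avg}_{k\notin0}\langle X_k,BW_k\rangle=E\operatorname{tr}B^TF^0+o^*(n). \tag{6}$$

We next bound the operator norm without losing causality. Take the Cholesky factorization $\Xi\Xi^T=I+F^0F^{0T}/L^2$ and put

$$F=\Xi^{-1}F^0.$$

This matrix is strictly lower triangular, and its row $t$ depends only on the first $t$ rows of $F^0$. Since $FF^T=L^2(I-\Xi^{-1}\Xi^{-T})$, we have $\|F\|\le L$. Since $\|\Xi^{-1}\|\le1$, we have $\|F\|_2\le\|F^0\|_2$ and $\Xi_{tt}\ge1$. Moreover,

$$\|I-\Xi^{-1}\|_2^2\le2\sum_t(1-\Xi_{tt}^{-1})\le\log\det\Xi\Xi^T\le\|F^0\|_2^2/L^2,$$

$$\|F\|_2^2\le L^2\sum_t(1-\Xi_{tt}^{-2})\le L^2\sum_t(\Xi_{tt}-\Xi_{tt}^{-1})=\operatorname{tr}F^TF^0.$$

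The first line gives (7) below. The second, together with (T1) and (6) for $B=F/L$, gives (8).

$$E\|F-F^0\|_1\le4nP/L, \tag{7}$$

$$E\operatorname*{avg}_{k\notin0}|X_k-FW_k|^2\le nP-E\|F\|_2^2+o^*(n). \tag{8}$$

### 3.4 What Remains After the Linear Part

Let $\xi_k=(W_k,X_k)\in\mathbb R^{2n}$. The next lemma says that a group satisfies a regression identity that would hold if $\bar\xi_g$ were Gaussian.

**Lemma 3** *Fix $\eta>0$ and $g\ge1$, and let $O=\bar\xi_g+\eta N$. There is an $\omega$-measurable $n\times2n$ matrix $\Gamma$ such that*

$$E\big|E[\bar W_g-\Gamma N/\eta\mid O,\Omega^g]\big|^2=o^*(n),\qquad E\|\Gamma-(I,F^{0T})\|_1=o^*(n).$$

*Proof.* Let $\mathcal C_k=(\Theta,M_k,V)$, $\Pi_k=\beta\xi_k+N_k$ and $w_k=E[W_k|\Pi_k,\mathcal C_k]$. Since $X_k$ is a function of $(W_k,\mathcal C_k)$, we have $I(\xi_k;\Omega_k|\mathcal C_k)\le D(W_k|\Omega_k)$. By (5) and Lemma 1, some $\beta\in[\beta_0/2,\beta_0]$ satisfies

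$$\operatorname*{avg}_kE\big|E[W_k|\Pi_k,\Omega_k]-w_k\big|^2=o(n). \tag{9}$$

By (T1) and (T2), $\operatorname{avg}_kE|w_k|^2\le c\beta^2n$ for large $K$. For fixed $(\xi_k,\mathcal C_k)$, expand $w_k$ in Hermite polynomials of $N_k$:

$$w_k=u_k+\beta\,\Gamma_kN_k+(\text{terms of degree at least }2).$$

Then $\operatorname{avg}_kE|u_k|^2\le c\beta^2n$ and $\operatorname{avg}_kE\|\Gamma_k\|_2^2\le cn$. Let $\Gamma$ be the average of $\Gamma_k$ over group 0.

*First claim.* Put $\rho=1/(\beta\eta\sqrt j)$, which is below 1 for large $j$. For $k\in g$, realize $N_k=\rho N+\sqrt{1-\rho^2}N'_k$. Given $\Omega_k$, observing $O$ is the same as observing

$$\beta\xi_k+N/\rho=\Pi_k+(N/\rho-N_k).$$

The last term is independent of $(N_k,\xi_k,\Omega_k)$. Hence $E[W_k|\Pi_k,O,\Omega_k]=E[W_k|\Pi_k,\Omega_k]$. By (9), we may replace $\bar W_g$ by $\bar w_g$ inside $E[\,\cdot\,|O,\Omega^g]$, with mean square error $o(n)$.

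We may also average out the $N'_k$. This multiplies each Hermite term of degree $d$ by $\rho^d$, and turns $\bar w_g$ into

$$\bar u_g+\Big(\operatorname*{avg}_{k\in g}\Gamma_k\Big)N/\eta+\text{remainder}.$$

The remainder has mean square at most $cj\rho^4\beta^2n=cn/(\beta^2\eta^4j)$. By (T3),

$$E|\bar u_g-\bar u_0|^2\le c\beta^2n,\qquad E\Big\|\operatorname*{avg}_{k\in g}\Gamma_k-\Gamma\Big\|_2^2\le cn/j.$$

Thus $E[\bar W_g-\Gamma N/\eta|O,\Omega^g]$ equals $\bar u_0$ up to mean square error $o^*(n)$.

Now condition on $\Omega^g$ alone, which determines $\bar u_0$ and $\Gamma$. We have $E[\Gamma N|\Omega^g]=0$. Lemma 1 and the chain rule give $D(\bar W_g|\Omega^g)=o(n)$. So (T1) yields $E|\bar u_0|^2=o^*(n)$, which proves the first claim.

*Second claim.* Let $B$ be an $\omega$-measurable $n\times2n$ matrix with $\|B\|\le1$. For $k\notin0$,

$$E\operatorname{tr}B^T\Gamma_k=\beta^{-1}E\langle w_k-W_k,BN_k\rangle=\beta^{-1}E\langle w_k-W_k,B\Pi_k\rangle+E\langle W_k-w_k,B\xi_k\rangle.$$

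Average over $k\notin0$. The first term on the right is $o(n)$ by (9). Dropping $w_k$ from the second costs at most $c\beta n$. By (T1) and (6), what remains is $E\operatorname{tr}B^T(I,F^{0T})+o^*(n)$. By (T3), the left side is $E\operatorname{tr}B^T\Gamma+o^*(n)$. Take $B$ to be the polar factor of $\Gamma-(I,F^{0T})$. ∎

Define the *residuals*

$$J_g=\bar X_g-F\bar W_g+\delta N^g\quad(g\ge1),\qquad J_0=(Y_k)_{k\in0},$$

and let $\mathcal D=(\Theta,M,\pi,J_0,\dots,J_{R-1},U,V,Y)$.

Group $g$ hears the network only through $C_g=\sqrt{G/R}\,T+a\bar A_g$. Indeed, each $Y_k$ with $k\in g$ equals $C_g/\sqrt j$ plus noise private to the group. Let

$$\tilde A_g=C_g-U/\sqrt R=a\big(\bar A_g-\bar A/\sqrt R\big).$$

The next lemma says that the residuals reveal little about the noise that a group hears.

**Lemma 4** *Let $\theta=(\delta L)^{-1/2}$. For every $g$, $I(\tilde A_g;\mathcal D)\le cn\log(1/b)$. For $g\ge1$,*

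$$I(\tilde A_g;\mathcal D)\le c\,\theta n\log(1/b)+o^*(n).$$

*Proof.* Let $\tilde Z=\bar Z_g-\bar Z/\sqrt R$. Since $A_k=aZ_k+bZ'_k$, the vector $\tilde A_g$ is a multiple of $\sqrt{y_0}\,\tilde Z+N_1$. Here $y_0=a^2/(b^2(1-1/R))\le2/b^2$, and $N_1$ is a multiple of $\bar Z'_g-\bar Z'/\sqrt R$.

The vector $N_1$ is independent of $(\tilde Z,\bar W_g,\Omega^g,\mathcal D)$, because these involve the $Z'_k$ only through $\bar Z'$. This gives the first bound. For $g\ge1$, $\mathcal D$ is a function of $(J_g,\Omega^g)$ and independent noise, so

$$I(\tilde A_g;\mathcal D)\le\tfrac n2\log(1+y_0)-I(\tilde Z;\sqrt{y_0}\tilde Z+N_1\mid J_g,\Omega^g). \tag{10}$$

For $y\le2/b^2$, let $\Lambda=\sqrt y\,\bar W_g+N_1$ and $\mathcal O=(\Lambda,J_g,\Omega^g)$. Comparing the conditional mean with the estimator $\sqrt y\Lambda/(1+y)$ gives

$$E\big|\bar W_g-E[\bar W_g|\mathcal O]\big|^2=\frac n{1+y}-\frac{E|\Delta|^2}{(1+y)^2}+o(n),\qquad \Delta=E[\bar W_g-\sqrt yN_1|\mathcal O]. \tag{11}$$

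Write $(\Lambda,J_g/\delta)=\mathbf A\bar\xi_g+\tilde N$, where

$$\mathbf A=\begin{pmatrix}\sqrt y\,I&0\\-F/\delta&I/\delta\end{pmatrix},\qquad \tilde N=(N_1,N^g).$$

Choose $\eta$, depending only on $\delta$ and $L$, so that $\eta\|\mathbf A\|\le1$. Realize $\tilde N=\eta\mathbf AN+(I-\eta^2\mathbf A\mathbf A^T)^{1/2}N'$. Then $\mathcal O$ is a degraded version of the observation $(O,\Omega^g)$ in Lemma 3, and $E[N|\mathcal O]=\eta\mathbf A^TE[\tilde N|\mathcal O]$. Also $(I,F^T)\mathbf A^T\tilde N=\sqrt yN_1$. Hence, up to mean square error $o^*(n)$,

$$\Delta=E[\mathbf E\tilde N|\mathcal O],\qquad \mathbf E=\big(\Gamma-(I,F^T)\big)\mathbf A^T.$$

Lemma 3 and (7) give $E\|\mathbf E\|_1\le c\theta^2n+o^*(n)$.

Let $\mathbf P$ project onto the left singular vectors of $\mathbf E$ whose singular values exceed $\theta$. It is $\omega$-measurable, and its expected rank is at most $c\theta n+o^*(n)$. We have

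$$E|(I-\mathbf P)\Delta|^2\le2\theta E\|\mathbf E\|_1+o^*(n),$$

and, by (T1),

$$E|\mathbf P\Delta|^2\le E|\mathbf P(\bar W_g-\sqrt yN_1)|^2\le(2+y)E\operatorname{rank}\mathbf P+o(n).$$

Therefore $E|\Delta|^2\le c(1+y)\theta n+o^*(n)$, uniformly in $y$. Integrating (11) by (T2) gives

$$I(\bar W_g;\sqrt y\,\bar W_g+N_1\mid J_g,\Omega^g)\ge\tfrac n2(1-c\theta)\log(1+y)-o^*(n). \tag{12}$$

It remains to pass from $\bar W_g$ to $\tilde Z$. We have $E|\bar W_g-\tilde Z|^2=O(n/K)$. Choose $1/y=1/y_0+K^{-1/2}$. An observation of $\bar W_g$ with noise variance $1/y$ is the sum of an observation of $\tilde Z$ with noise variance $1/y_0$ and one of $\bar W_g-\tilde Z$ with noise variance $K^{-1/2}$. The latter carries information $o(n)$. So the left side of (12) exceeds the last mutual information in (10) by at most $o(n)$. The lemma follows. ∎

### 3.5 Reduction to a Linear Network

Put $x=R^{-1/2}\sum_{g\ge1}J_g$ and

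$$T'=x+F(U-V).$$

Since $\bar W=U-V+b\bar A'$,

$$T-T'=bF\bar A'-\delta R^{-1/2}\sum_{g\ge1}N^g+R^{-1/2}(\bar X_0-F\bar W_0).$$

As $bL=\delta$, it follows that $E|T-T'|^2\le6\delta^2n+o(n)$.

Let $f_g(J_g|C_g)$ be the density of $J_g$ when $C_g$ is a fixed sequence and only the noises private to the group are random. For $g\ge1$, the quantities $V$, $F$ and the group's sources are also held fixed, and we omit them from the notation. Each $f_g$ is a causal kernel.

Take a second coarse copy $V'=U+\sigma N'_V$. For large $K$, define

$$q_g(J_g|V')=E_N\,f_g\big(J_g\,\big|\,V'/\sqrt R+\tau N\big),\qquad \tau^2=a^2(1-1/R)-\sigma^2/R.$$

This kernel is also causal. It describes a group that hears $V'$ in place of $U$.

Let $\mathbb P$ be the true law of $(\mathcal D,V')$. Let $\mathbb Q$ keep the law of $(\Theta,M,\pi)$ and generate the rest as follows at each time $t$.

1. Draw $J_{g,t}$ from $q_g$, independently for $g\ge1$. This determines $T'_t$.
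2. Draw $U_t$, $Y_t$, $V_t$ and $V'_t$ by their defining equations, with $T'_t$ in place of $T_t$.
3. Draw $J_{0,t}$ from $q_0$.

**Lemma 5** *$D(\mathbb P\|\mathbb Q)\le\varepsilon n$, where*

$$\varepsilon n=c\delta^2n+c\sigma^2(\delta L)^{-1/2}\log(L/\delta)\,n+o^*(n).$$

*Proof.* Let $\mathbb P'$ be the law of the real network when all receivers are driven by $T'$ in place of $T$. The chain rule gives

$$D(\mathbb P\|\mathbb P')\le\tfrac12(1+G/a^2)E|T-T'|^2,$$

even with the $C_g$ included among the variables.

Under $\mathbb P'$, the private noises of a group affect the rest of the network only through $J_g$. Given $(\Theta,M,\pi)$, the law of $(J,\tilde A,U,V,Y)$ therefore factors as

$$\Big[\prod_gf_g(J_g|U/\sqrt R+\tilde A_g)\Big]\cdot\mu(d\tilde A)\cdot\chi(U,V,Y|J).$$

Here $\mu$ is the true Gaussian marginal of $\tilde A=(\tilde A_g)_g$, and $\chi$ is the product of the Gaussian factors for $U,V,Y$ in step 2.

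Let $\mathsf p$ be the true conditional density of $(J,U,V,Y)$. The bound on $D(\mathbb P\|\mathbb P')$ reads

$$E\log\frac{\mathsf p}\chi+I(\tilde A;\mathcal D)-\sum_gE\log f_g(J_g|C_g)\le c\delta^2n+o(n). \tag{13}$$

The term $E\log(\mathsf p/\chi)$ is finite and each $f_g$ is bounded, so every term in (13) is finite.

The vector $\tilde A/a$ is standard Gaussian on the subspace $\sum_g\tilde A_g=0$. The orthogonal projections of this subspace that correspond to the $R$ components sum to $(1-1/R)^{-1}I$. Apply (T4) to the conditional law of $\tilde A$ given $\mathcal D$:

$$I(\tilde A;\mathcal D)\ge(1-1/R)\sum_gI(\tilde A_g;\mathcal D). \tag{14}$$

Next fix $\mathcal D$, which is independent of $N'_V$. Apply (T5), after rescaling, to the function $z\mapsto f_g(J_g|U/\sqrt R+z)$. Take $\rho^2=\sigma^2/(a^2(R-1))$, and let $\nu$ be the true law of $\tilde A_g$ given $\mathcal D$. This gives

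$$E\log q_g(J_g|V')\ge E\log f_g(J_g|C_g)-\frac{I(\tilde A_g;\mathcal D)}{1-\rho^2}. \tag{15}$$

Now $D(\mathbb P\|\mathbb Q)=E\log(\mathsf p/\chi)-\sum_gE\log q_g$. When (13)–(15) are combined, the leading sums cancel:

$$D(\mathbb P\|\mathbb Q)\le c\delta^2n+o(n)+\Big(\frac1R+\frac{\rho^2}{1-\rho^2}\Big)\sum_gI(\tilde A_g;\mathcal D).$$

The bracket is at most $c\sigma^2/R$ for large $K$. Only the average over groups matters, and Lemma 4 bounds that average. ∎

### 3.6 The Coarse Feedback Is Nearly Useless

Under $\mathbb Q$, the groups still receive $(V,V')$. If the loop is unstable, this pair carries information about $T$ at a positive rate, however large $\sigma$ is. We show that it still cannot correlate the groups.

Divide the groups $g\ge1$ into fixed sets $\mathcal H,\mathcal A,\mathcal B$ with sizes in the ratio $1:m:m$. Split $x=x_{\mathcal H}+x_{\mathcal A}+x_{\mathcal B}$ accordingly. Conditionally on the membership of group 0, (T3) applies to the vectors $X_k-FW_k$. With (8), this gives

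$$E|x_{\mathcal A}-x_{\mathcal B}|^2\le nP-E\|F\|_2^2+\delta^2n+o^*(n), \tag{16}$$

$$E|x_{\mathcal A}-mx_{\mathcal H}|^2+E|x_{\mathcal B}-mx_{\mathcal H}|^2\le cmn. \tag{17}$$

In (17) we have taken the $o^*(n)$ term of (8) to be at most $n$.

Let $\mathcal S=(\omega,V')$ and $\mathcal S^+=(\mathcal S,M_{\mathcal H},J_{\mathcal H})$. Let $M'$ denote the sources in $\mathcal A\cup\mathcal B$.

**Lemma 6** *Both $I(M';\mathcal S^+|\Theta,\pi)$ and $I(J_{\mathcal A};J_{\mathcal B}|\mathcal S^+)$ are at most $\kappa n$, where*

$$\kappa=\varepsilon+c\,\frac{m+\log\log\sigma}{\log\sigma}.$$

*Proof.* Let $\hat V=(V+V')/2$ and $\Phi=I-\sqrt GF$. Integrate $U$ and $Y$ out of $\mathbb Q$, using $\det\Phi=1$. The factor left for $(V,V')$ is a fixed density of $V-V'$ times

$$\varphi\big(\Phi\hat V+\sqrt GFV-\sqrt G\,x;\ \Psi_V\big),\qquad \Psi_V=a^2I+\tfrac{\sigma^2}2\Phi\Phi^T,$$

where $\varphi(\cdot\,;\Psi)$ is the centered Gaussian density with covariance $\Psi$.

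Put $s=\log\sigma$. Define $\mathbb Q^\circ$ like $\mathbb Q$, except that $U$ is generated with $(2m+1)x_{\mathcal H}$ in place of $x$, and with noise variance $a^2+Gs$. For positive definite $A,B$,

$$(u+v)^T(A+B)^{-1}(u+v)\le u^TA^{-1}u+v^TB^{-1}v.$$

So the densities of $(\mathcal S,M,J)$ satisfy, at every point,

$$\log\frac{\mathbb Q}{\mathbb Q^\circ}\le\tfrac12\log\det(I+Gs\Psi_V^{-1})+\frac{|x-(2m+1)x_{\mathcal H}|^2}{2s}.$$

The logarithms of the eigenvalues of $\Phi\Phi^T$ sum to zero, and their positive parts sum to at most $\|\Phi\|_2^2$. Hence at most $\|\Phi\|_2^2/\log\sigma$ of these eigenvalues lie below $1/\sigma$. The log-determinant is therefore at most

$$\|\Phi\|_2^2\,\frac{\log(1+2Gs)}{\log\sigma}+\frac{2Gsn}\sigma.$$

Since $E\|\Phi\|_2^2\le cn$, Lemma 5 and (17) give $D(\mathbb P\|\mathbb Q^\circ)\le\kappa n$ on $(\mathcal S,M,J)$.

Under $\mathbb Q^\circ$, the groups in $\mathcal A\cup\mathcal B$ do not influence $\mathcal S^+$. So $M'$ is independent of $\mathcal S^+$ given $(\Theta,\pi)$, and $J_{\mathcal A}$ is independent of $J_{\mathcal B}$ given $\mathcal S^+$. This step uses the conditional independence of the sources. A conditional mutual information is at most the divergence from any law under which it vanishes, which proves the lemma. ∎

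### 3.7 Completing the Proof

**Step 1: power.** Let $\Pi=\beta'(x_{\mathcal A}-mx_{\mathcal H})+N$ and $\mathcal T=(\mathcal S^+,\Pi)$. By (5) and Lemma 6, some $\beta'\le\kappa^{1/4}$ satisfies

$$E\big|E[x_{\mathcal A}|\mathcal T,J_{\mathcal B}]-E[x_{\mathcal A}|\mathcal T]\big|^2\le2\sqrt\kappa\,n.$$

By (17), the conditional cross-covariance of $x_{\mathcal A}$ and $x_{\mathcal B}$ given $\mathcal T$ then has expected trace at most $c\sqrt m\,\kappa^{1/4}n$. Let $\Sigma=\operatorname{Cov}(x|\mathcal T)$. From (16),

$$E\big[\operatorname{tr}\Sigma+\|F\|_2^2\big]\le n\big(P+\delta^2+c\sqrt m\,\kappa^{1/4}\big)+o^*(n). \tag{18}$$

From Lemma 6, (17) and (T2),

$$I(M';Y|\Theta,\pi)\le\kappa n+cm\sqrt\kappa\,n+I(M,J;Y|\mathcal T). \tag{19}$$

**Step 2: the conditional channel.** Put $x'=x-FV$. Under $\mathbb Q$, the density of $(U,Y)$ given $(\mathcal S,M,J)$ is proportional to

$$\exp\Big(-\frac{|\Phi U-\sqrt Gx'|^2}{2a^2}-\frac{|Y-x'-FU|^2}2-\frac{|U-\hat V|^2}{\sigma^2}\Big).$$

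This is also the law of $(U,Y)$ given $\hat V$ in the following Gaussian model, in which $F$ and $x'$ are constants:

$$\Phi U=\sqrt Gx'+aN_1,\qquad Y=x'+FU+N_2,\qquad \hat V=U+\sigma N_3/\sqrt2.$$

So $Y$ is conditionally Gaussian, with a mean affine in $x$. After an invertible affine map determined by $\mathcal S$, it takes the form $\mathbf Hx+\nu$. Here $\mathbf H$ is a function of $\mathcal S$, and under $\mathbb Q$ the vector $\nu$ is standard Gaussian and independent of $(\mathcal S,M,J)$.

In the Gaussian model, $\mathbf H^T\mathbf H$ is the Fisher information about $x'$ in $Y$ given $\hat V$. It is at most the Fisher information in $(Y,\hat V)$. That pair is equivalent to

$$\Phi Y=x'+aFN_1+\Phi N_2,\qquad \hat V-\sqrt GY=aN_1-\sqrt GN_2+\sigma N_3/\sqrt2.$$

The second vector does not involve $x'$. Given it, $(N_1,N_2)$ has covariance at least $(1-2(1+G)/\sigma^2)I$. Hence, for large $\sigma$,

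$$\mathbf H^T\mathbf H\preceq\zeta\,\Psi(F)^{-1},\qquad \zeta=a^{-2}\big(1-2(1+G)/\sigma^2\big)^{-1}. \tag{20}$$

**Step 3: return to the true law.** Lemma 5 gives $D(\nu|\mathcal S,M,J)\le\varepsilon n$. Take $\varepsilon\le1$. By (T1), $\nu$ is within mean square distance $2\varepsilon n$ of a standard Gaussian independent of $(\mathcal T,M,J)$. Therefore

$$h(\nu|\mathcal T,M,J)\ge\tfrac n2\log2\pi e-c\sqrt\varepsilon\,n.$$

Bound $h(\mathbf Hx+\nu|\mathcal T)$ by its cross-entropy against the Gaussian law with mean $\mathbf HE[x|\mathcal T]$ and covariance $I+\mathbf H\Sigma\mathbf H^T$. By the same coupling, the quadratic form has mean at most $n+c\sqrt\varepsilon\,n$. With (20), we obtain

$$I(M,J;Y|\mathcal T)\le\tfrac12E\log\det\big(I+\Psi(F)^{-1}\Sigma\big)+\tfrac n2\log\zeta+c\sqrt\varepsilon\,n. \tag{21}$$

We can now undo the change in $G$ caused by the silent sensors. The expression $v^T\Psi(F)v=|F^Tv|^2+|v-\sqrt GF^Tv|^2$ is a positive definite form in $(v,F^Tv)$ whose coefficients are continuous in $G$. So restoring $G$ changes (21) by $o(n)$.

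**Step 4: the single-letter bound.** Let $h_i$ be the eigenvalues of the matrix $HH^T$ in (4), and let $p_i$ be the diagonal entries of $\Sigma$ in the corresponding eigenbasis. Then $\sum_i\log h_i=0$. Hadamard's inequality and (4) give

$$\tfrac12\log\det\big(I+\Psi(F)^{-1}\Sigma\big)\le\tfrac12\sum_i\log\Big(1+\frac{(1+G)p_i}{1+Gh_i}\Big)\le n\,C^*\Big(\frac{\operatorname{tr}\Sigma+\|F\|_2^2}n,\,G\Big).$$

Take expectations, using concavity and (18).

Now fix $m$. Choose $\sigma$ large, then $\delta$ small, then $L$ large. Finally choose $\beta_0$ small, $j$ large and $K$ large. This makes $\varepsilon$, $\kappa$, $\log\zeta$ and all other errors in (18), (19) and (21) as small as we wish. Thus, for every code,

$$I(M';Y|\Theta,\pi)\le n\big(C^*(P,G)+\epsilon/2\big).$$

Each sensor belongs to $\mathcal A\cup\mathcal B$ with probability $\frac{2m}{2m+1}(1-\frac1R)$. Hence

$$H(M'|\Theta,\pi)=\tfrac{2m}{2m+1}\big(1-\tfrac1R\big)\,\ell\,H(S_1,\dots,S_K|\Theta).$$

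Apply Fano's inequality and let $n\to\infty$. If $m$ was chosen large enough at the start, Theorem 2 follows. ∎

## 4 The Value of Overhearing

We now evaluate (2) in three regimes. Each statement concerns the function $C^*$, so the limit in $K$ is taken first.

**Theorem 3**

*(a) If $G\le1$, then $C^*(P,G)=\frac12\log(1+P)$ for all $P$. If $G>1+P$, then $C^*(P,G)>\frac12\log(1+P)$.*

*(b) For $P,G\ge2$, up to an absolute additive constant,*
$$C^*(P,G)=\frac{(\log GP)^2}{2\log(G^2P)}+O(1).$$

*(c) As $G\to\infty$, the least energy per nat satisfies*
$$\inf_{P>0}\frac P{C^*(P,G)}\sim\frac{2\log G}{G\log\log G}.$$

*Proof.* Put $q=G/(1+G)$ and $v=1-q+qh$. The objective in (2) is $\frac12E\log(1+p/v)$, and the power is $E[p+q(1-q)(h-1)]$.

(a) Let $w=1+P$, and define

$$\psi(h)=\max_{p\ge0}\Big[\log\Big(1+\frac pv\Big)-\frac{p+q(1-q)(h-1)}w\Big]+\Big(q-\frac{q^2}w\Big)\log h.$$

Where $v\le w$,

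$$\psi'(h)=\frac{q(h-1)}h\Big(\frac qw-\frac{1-q}v\Big).$$

Where $v>w$, the continuous function $\psi'$ is decreasing. If $G\le1$, then $q\le\frac12$, and $\psi$ has its maximum at $h=1$. This gives $2C^*\le\psi(1)+P/w=\log w$, which $h\equiv1$ attains.

If $G>w$, then $h=1$ is a nondegenerate local minimum. Taking $h=e^{\pm u}$ with equal probabilities raises $E\psi$ by an amount of order $u^2$. Shifting $p$ by $O(u^2)$ to meet the power constraint exactly lowers the Lagrangian by only $O(u^4)$. So the gain is strict.

(b) Let $\alpha=\log(GP)/\log(G^2P)$, which is at least $\frac12$. For the lower bound, take $p=P/2$. Let $h=1/G$ with probability $\alpha$, and $h=GP$ otherwise. This law satisfies (3) and has rate at least $\frac\alpha2\log(GP/4)$.

For the upper bound, $v\ge\frac12\max(1/G,h)$ gives

$$\log(1+p/v)\le\log(1+p/P)+\log3+\min\{\log GP,\ \log^+(P/h)\}.$$

The minimum is at most $\alpha\log^+(GP/h)\le\alpha\log(GP/h)+h/(GP)$. Take expectations, using $Ep\le P$, $E\log h=0$ and $Eh\le5GP$.

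(c) Since $E\log h=0$, the power equals $E[p+q(1-q)(h-1-\log h)]$, whose integrand is nonnegative. So the least energy per nat is at least

$$\inf_{p,h>0}\ \frac{p+q(1-q)(h-1-\log h)}{\frac12\log(1+p/v)}. \tag{22}$$

Equality holds. To see this, give a pair $(p,h)$ a small probability $u$, and put the remaining mass on $(0,h^{-u/(1-u)})$. The second atom adds only $O(u^2)$ to the last expression for the power.

If $h\ge(\log G)/G$, the ratio in (22) is at least $2v\ge2\log G/(1+G)$, which is larger than the claimed value. Otherwise, with $z=(1+G)p$, the ratio is at least

$$\frac{2\,\big(z+(1-o(1))\log G\big)}{(1+G)\log(1+z)}.$$

The minimum over $z$ is asymptotic to $2\log G/(G\log\log G)$. The choice $h=1/G$, $z=\log G/\log\log G$ attains this value asymptotically. ∎

These values lie outside the reach of the usual strategies and of the cut-set bound. Independent inputs, as in compress-forward, give a sum rate of at most $\frac12\log(1+P)$. Decode-forward must pass fresh data between sensors over links whose signal-to-noise ratio $GP/K$ vanishes.

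To evaluate the cut-set bound, take $X_k=\sqrt{P/2}\,(N_0+N_k)$ and $K\ge G$. A cut with a fraction $\alpha$ of the sensors on the sending side has value

$$\frac12\log\Big(1+\big(1+(1-\alpha)G\big)\frac P2\Big(\alpha+\frac{\alpha^2K}{1+(1-\alpha)K}\Big)\Big)\ge\frac12\log\Big(1+\frac{\alpha GP}4\Big).$$

By concavity, the cut-set bound therefore permits the sum rate $\frac12\log(1+GP/4)$.

For $G=P\to\infty$, the cut-set bound permits about $\log P$ and independent inputs give about $\frac12\log P$. The limiting capacity is $\frac23\log P+O(1)$. At low power, the cut-set bound permits energy $8/G$ per nat. By part (c), this is too small by a factor that grows like $\log G/\log\log G$.

## 5 Conclusion

We have found the limiting capacity of the symmetric Gaussian MACFCS with many weak overhearing links. The result holds for independent sources, and for sources that are independent given a hidden variable of relatively negligible entropy. A common linear filter at the sensors, combined with Slepian–Wolf coding, is asymptotically optimal among all codes. The capacity at finite $K$ remains open, as do the cases of unequal gains, of $G$ growing with $K$, and of sources with extensive local correlation.

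## References

[1] L. Ong and M. Motani, "Achievable rates for the multiple access channel with feedback and correlated sources," arXiv:cs/0604098.

[2] A. B. Carleial, "Multiple-access channels with different generalized feedback signals," *IEEE Trans. Inf. Theory*, 1982.

[3] A. Sendonaris, E. Erkip, and B. Aazhang, "User cooperation diversity, Part I," *IEEE Trans. Commun.*, 2003.

[4] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[5] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525.

[6] R. Tandon and S. Ulukus, "Dependence balance based outer bounds for Gaussian networks with cooperation and feedback," arXiv:0812.1857.

[7] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

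[8] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2005.

[9] A. F. Dana and B. Hassibi, "On the power efficiency of sensory and ad hoc wireless networks," *IEEE Trans. Inf. Theory*, 2006.

[10] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813.

[11] N. Liu and S. Ulukus, "Dense Gaussian sensor networks: Minimum achievable distortion and the order optimality of separation," arXiv:cs/0611095.

[12] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, 2006.

[13] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, 2004.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

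[15] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[16] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2.

[17] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, 2020.

[18] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[19] Y. Jiang, W. W. Hager, and J. Li, "The geometric mean decomposition," *Linear Algebra Appl.*, 2005.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[21] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[22] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998. For the entropic form, see E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

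[23] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.
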